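# A short proof of asymptotic normality for variance stabilised wavelet coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Jansen's extension of the Fisz theorem. The theorem concerns a linear combination, with fixed non-zero coefficients, of a fixed number of independent observations with positive means, divided by a power of their sum. It gives asymptotic normality when the observations are asymptotically normal and concentrated around their means, and the same combination of the means is small relative to their sum. The proof combines one exact identity with a quantile construction, which reduces the theorem to a limit of real numbers. The published statement also allows the hypotheses to hold on just a subset of the observations. We show that this clause is false without a further condition, and prove it when the remaining observations have negligible variance. That condition is automatic for Poisson data. We also give a short proof of Jansen's bounded shrinkage property: for fixed hyperparameters and a large total count, it holds with any constant above one.

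**Keywords:** Wavelet, Poisson count data, Fisz theorem, variance stabilisation, quantile coupling, bounded shrinkage

## 1 Introduction

Wavelet thresholding works best when all coefficients at a given scale carry roughly normal noise of the same size. Counts do not behave in this way, since their variance follows their intensity. One remedy is to divide each coefficient by the square root of the total count from which it was computed. The justification is a limit theorem, which says that the resulting ratio is asymptotically normal.

This limit theorem is our subject. Fisz (1955) proved it for the difference of two independent variables, divided by a power of their sum. His result underlies the Haar-Fisz transform of Fryzlewicz and Nason (2004), for which Schmidt and Xu (2008) give further limit results. Jansen (2006, Proposition 1) extended it to an arbitrary filter, as the basis of his conditional variance stabilisation. His proof adapts two lemmas and the main argument of Fisz, with an induction on the number of observations.

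A second route is the delta method. Its usual form has a fixed centre and one rate of convergence. Here the centre moves, the observations may converge at different rates, and some need not converge at all. Uniform versions deal with moving centres (van der Vaart, 1998, Section 3.4; Kasy, 2015). To follow this route, one rescales, controls the remainder of a linearisation, and then proves a limit theorem for a sum whose weights need not converge.

The proof below needs no remainder estimate, because the standardised ratio is written *exactly* as a weighted sum of the standardised observations. It needs no separate limit theorem for that sum either, because the sum is compared term by term with a variable that is *exactly* standard normal. No induction, characteristic functions or subsequences are involved.

The ingredients are classical. Replacing a Taylor expansion by a continuous difference quotient is Carathéodory's device (see Kuhn, 1991). The quantile construction is the one-dimensional form of the representation of Skorokhod (1956), and Billingsley (1995) uses that representation to prove the ordinary delta method. Comparing weighted sums with normal sums through a coupling goes back at least to Mallows (1972). Our contribution is the short argument that these ideas give for Jansen's theorem, together with a correction to its statement.

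The correction concerns the case where only some of the parameters tend to infinity. The published statement then puts no restriction on the variances of the other observations, and in that generality it is false. We add a condition which is void when all parameters tend to infinity and automatic for Poisson data. It is also necessary when the other observations are non-negative with fixed distributions and the total mean diverges.

Section 2 states the limit theorem and examines this condition. Section 3 treats the bounded shrinkage property from the same paper (Jansen, 2006, Proposition 3). Section 4 concludes, and the appendix contains the proofs.

## 2 The limit theorem for conditional variance stabilisation

### 2.1 Definitions

Fix an exponent $p>0$ and real coefficients $\gamma_1,\dots,\gamma_r$. As in Jansen (2006, Section 2.1), these are the non-zero entries in one row of the transform matrix, so every $\gamma_i\neq0$. Let $X_1,\dots,X_r$ be independent, with means $\mu_i>0$ and finite variances $\sigma_i^2>0$. Positivity of the means, which is natural for counts, is a standing convention. Put

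$$W=\sum_{i=1}^r\gamma_iX_i,\qquad N=\sum_{i=1}^rX_i,\qquad Z=\frac{W}{N^p},$$

with $Z=0$ if $N\le0$. Further, write

$$M=\sum_{i=1}^r\mu_i,\qquad \delta=\frac1M\sum_{i=1}^r\gamma_i\mu_i,\qquad s^2=\sum_{i=1}^r\gamma_i^2\sigma_i^2 .$$

Jansen's asymptotic mean and variance are

$$\mu_Z=\frac{\sum_i\gamma_i\mu_i}{M^p}=\frac{\delta M}{M^p},\qquad \sigma_Z^2=\frac{s^2}{M^{2p}}. \tag{1}$$

All limits are taken along a sequence of such vectors $(X_1,\dots,X_r)$, whose index we suppress. The quantities in (1) move along the sequence. Asymptotic normality with this mean and variance therefore means that

$$Z^*=(Z-\mu_Z)/\sigma_Z$$

converges in distribution to a standard normal variable.

Finally, define the *standardised observations* and their *weights* by

$$\xi_i=\frac{X_i-\mu_i}{\sigma_i},\qquad b_i=\frac{\gamma_i\sigma_i}{s},\qquad\text{so that}\quad\sum_{i=1}^r b_i^2=1 .$$

### 2.2 Asymptotic normality

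The first lemma says that the random denominator merely rescales each weight. It uses the function $h(u)=(u^p-1)/(u-1)$, with $h(1)=p$, which is continuous on $(0,\infty)$.

**Lemma 1** *Let $U=N/M$. Whenever $U>0$,*

$$Z^*=\sum_{i=1}^r b_i\,c_i\,\xi_i,\qquad\text{where}\quad c_i=U^{-p}\left(1-\frac{\delta\,h(U)}{\gamma_i}\right). \tag{2}$$

The factors $c_i$ tend to one as soon as $U\to1$ and $\delta\to0$. This leads to the main result.

**Proposition 1** *In the setting of Section 2.1, let $J$ be a non-empty subset of $\{1,\dots,r\}$. Suppose that*

*(A) for each $j\in J$, $X_j/\mu_j\to1$ in probability and $\xi_j$ converges in distribution to a standard normal variable;*

*(B) $\delta\to0$;*

*(C) for each $i\notin J$, $\sigma_i/\max_{j\in J}\sigma_j\to0$.*

*Then $Z^*$ converges in distribution to a standard normal variable.*

In Jansen's formulation, the distribution of $X_i$ belongs to a family with parameter $\lambda_i$, and $J$ is the subset on which $\lambda_i\to\infty$. Conditions (A) and (B) are then his hypotheses. If $J=\{1,\dots,r\}$, condition (C) is void, and we obtain his theorem for every $p>0$. No relation between the rates of the $\lambda_i$ is needed beyond (B), and the observations need not come from a common family.

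For Poisson data, condition (C) takes care of itself, and only the total intensity has to grow.

**Corollary 1** *Let the $X_i$ be independent Poisson counts with intensities $\lambda_i>0$. Write $\lambda=\sum_i\lambda_i$ and $\rho_i=\lambda_i/\lambda$. If $\lambda\to\infty$ and $\sum_i\gamma_i\rho_i\to0$, then $Z^*$ converges in distribution to a standard normal variable. For $p=1/2$, the mean and variance in (1) are $\mu_Z=\sqrt\lambda\sum_i\gamma_i\rho_i$ and $\sigma_Z^2=\sum_i\gamma_i^2\rho_i$.*

### 2.3 Observations outside the subset

Condition (C) does not appear in the published statement. The following example shows that it cannot simply be left out.

**Example 1** Let $X_i$ have a Gamma density with shape $\lambda_i$ and mean one, hence variance $1/\lambda_i$. This family satisfies (A) as $\lambda_i\to\infty$. Take $r=2$, $(\gamma_1,\gamma_2)=(1,-1)$ and $J=\{1\}$, and keep $\lambda_2=1$. Then $\delta=0$, $\mu_Z=0$ and $\sigma_Z^2\to4^{-p}$. However, $Z$ converges in distribution to

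$$\frac{1-X_2}{(1+X_2)^p},$$

where $X_2$ is exponential. This limit is non-constant and bounded above by one. So neither $Z$ nor $Z^*$ has a normal limit.

When the other parameters are held fixed and the total mean diverges, we can say exactly when the conclusion holds.

**Proposition 2** *In the setting of Section 2.1, let $J$ be a non-empty proper subset, and assume (A) and (B). Suppose that $M\to\infty$ and that the distributions of the $X_i$ with $i\notin J$ are fixed. Then $Z^*$ converges in distribution to a standard normal variable if and only if (C) holds or every $X_i$ with $i\notin J$ is exactly normal.*

A non-negative variable with positive variance is never normal. For non-negative data in this regime, Proposition 1 therefore covers every case in which the published conclusion is true.

## 3 Bounded shrinkage of the Bayesian rule

### 3.1 The model

We recall the model of Jansen (2006, Section 3), with a few symbols renamed. Take $p=1/2$ and a filter with $\sum_i\gamma_i=0$. Given the total $N\ge2$ and the relative intensities $\boldsymbol\rho$, the counts are multinomial. The noise-free coefficient is $\zeta=\sqrt N\sum_i\gamma_i\rho_i$.

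With prior probability $1-\pi$, where $0<\pi<1$, this coefficient is zero. Otherwise $\boldsymbol\rho$ has a Dirichlet distribution with all parameters equal to $a>0$. Put $A=ra$. The model prescribes that the Bayes factor of $\zeta=0$ against $\zeta\ne0$ is

$$\frac{\phi_{\tau_0}(Z)}{\phi_{\tau_1}(Z)},\qquad \tau_1^2=\frac{N+A}{1+A}\,\tau_0^2, \tag{3}$$

where $\tau_0>0$ is a constant and $\phi_\tau$ is the centred normal density with standard deviation $\tau$. Like Jansen, we take (3) as part of the definition of the shrinkage rule. The Bayes factor threshold is

$$\theta_{\rm BF}=\tau_0\sqrt{2L\,\frac{N+A}{N-1}},\qquad\text{where}\quad L=\log\left(\frac{1-\pi}{\pi}\sqrt{\frac{N+A}{1+A}}\right), \tag{4}$$

provided that $L>0$.

### 3.2 An explicit bound

Jansen shows that the posterior mean moves a coefficient by at most a constant times $\theta_{\rm BF}$, as $N\to\infty$. Measuring $Z$ in units of the threshold shortens the argument and gives an explicit constant.

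**Proposition 3** *In the model of Section 3.1, if $L\ge1/2$, then for all possible values of $Z$,*

$$|Z-E(\zeta|Z,N)|\le\theta_{\rm BF}+\frac{A\,\|\boldsymbol\gamma\|_\infty}{\sqrt N}. \tag{5}$$

*In particular, for fixed $\boldsymbol\gamma$, $\pi$, $a$, $\tau_0$ and any $C>1$, the left-hand side is at most $C\,\theta_{\rm BF}$ for all sufficiently large $N$.*

## 4 Conclusions and directions for further research

Under conditions (A) to (C), the extended Fisz theorem follows from two observations:

1. The denominator multiplies each term of the numerator by a factor that tends to one.
2. In a quantile construction, each term that matters can be replaced by a normal term, and the sum of the normal terms is exactly standard normal.

We have kept the filter length fixed and have not sought rates of convergence. Both questions matter for a risk analysis across scales. When (C) fails, our characterisation requires fixed distributions outside $J$ and a diverging total mean. Without these assumptions the conclusion can fail, as Example 1 shows, and we have not classified the cases in which it survives.

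## Appendix: proofs

**Proof of Lemma 1.** We have $W=\delta M+\sum_i\gamma_i\sigma_i\xi_i$ and

$$MU^p=M+h(U)(N-M)=M+h(U)\sum_i\sigma_i\xi_i .$$

Therefore

$$Z^*=\frac{W-\delta MU^p}{s\,U^p}=U^{-p}\sum_i\frac{\big(\gamma_i-\delta h(U)\big)\sigma_i}{s}\,\xi_i ,$$

which is (2). □

**Proof of Proposition 1.** Let $V_1,\dots,V_r$ be independent and uniform on $(0,1)$. Only distributions matter, so we may take, along the whole sequence,

$$X_i=F_i^{-1}(V_i),\qquad G_i=\Phi^{-1}(V_i).$$

Here $F_i^{-1}(v)=\inf\{x:F_i(x)\ge v\}$ is the quantile function of $X_i$, and $\Phi$ is the standard normal distribution function. The $G_i$ are independent and standard normal.

Fix values of the $V_i$ different from $1/2$, which excludes only a null set. Then $G_i\neq0$, and $\xi_i$ and $X_i/\mu_i$ are sequences of real numbers, namely the $V_i$-quantiles of their own distributions. Two standard facts about quantiles, verified in the remark below, show that

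- $\xi_j\to G_j$ and $X_j/\mu_j\to1$ for $j\in J$, by (A);
- every sequence $\xi_i$ is bounded, because its distribution has mean zero and variance one.

For $j\in J$, it follows that $\sigma_j/\mu_j=(X_j/\mu_j-1)/\xi_j\to0$. Since $\mu_j\le M$, this and (C) give $\sigma_i/M\to0$ for all $i$. Hence $U=1+\sum_i\sigma_i\xi_i/M\to1$. So Lemma 1 eventually applies, and $c_i\to1$ by (B). Now

$$Z^*-\sum_i b_iG_i=\sum_i b_i\,(c_i\xi_i-G_i)\longrightarrow0 . \tag{6}$$

Indeed, for $i\in J$ the bracket tends to zero and $|b_i|\le1$. For $i\notin J$ the bracket is bounded, and $b_i\to0$ by (C), because $s\ge\min_k|\gamma_k|\cdot\max_{j\in J}\sigma_j$.

Thus (6) holds almost surely. As $\sum_ib_i^2=1$, the variable $\sum_ib_iG_i$ is exactly standard normal for every member of the sequence. The proposition follows. □

**Remark 1** For completeness, we verify the two facts about quantiles. Fix $v\in(0,1)$.

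First, let $F_n$ converge weakly to $F$, where $F$ is either $\Phi$ or the distribution function of the constant one. Put $x=F^{-1}(v)$. For any $\epsilon>0$, the function $F$ is continuous at $x\pm\epsilon$, and $F(x-\epsilon)<v<F(x+\epsilon)$. The same inequalities eventually hold for $F_n$, and then $|F_n^{-1}(v)-x|\le\epsilon$.

Second, let $x$ be the $v$-quantile of a variable $\xi$ with $E\xi^2=1$. Then $P(\xi\le x)\ge v$ and $P(\xi\ge x)\ge1-v$. Chebyshev's inequality gives $x^2\min(v,1-v)\le1$.

**Proof of Corollary 1.** Every subsequence has a further subsequence along which each $\lambda_i$ either tends to infinity or stays bounded. Let $J$ be the set of indices of the first kind, which is non-empty because $\lambda\to\infty$. Condition (A) is the law of large numbers and the central limit theorem for Poisson variables. Condition (B) is assumed, and (C) holds because $\sigma_i=\sqrt{\lambda_i}$. Proposition 1 gives the standard normal limit along this further subsequence, and hence along the whole sequence. □

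**Proof of Proposition 2.** We use the construction in the proof of Proposition 1. For $j\in J$, condition (A) gives $\sigma_j/M\to0$ as before. For $i\notin J$, the same holds because $\sigma_i$ is fixed and $M\to\infty$. So again $U\to1$ and $c_i\to1$, and almost surely

$$Z^*-T\to0,\qquad\text{where}\quad T=\sum_{j\in J}b_jG_j+\sum_{i\notin J}b_i\xi_i .$$

The variables $G_j$ and $\xi_i$ in $T$ are independent and do not change along the sequence.

If every $X_i$ with $i\notin J$ is normal, then $T$ is standard normal. Together with Proposition 1, this proves sufficiency.

Conversely, suppose that $Z^*$ has a standard normal limit and that (C) fails. Then $\max_{j\in J}\sigma_j$ does not tend to infinity. Choose a subsequence along which $s$ is bounded and the weights converge to limits $b_i^*$. For $i\notin J$ we have $b_i^*\ne0$, since $\gamma_i\sigma_i$ is a non-zero constant. The limit $\sum_{j\in J}b_j^*G_j+\sum_{i\notin J}b_i^*\xi_i$ of $T$ must be standard normal. The theorem of Cramér (1936) states that if a sum of independent random variables is normal, then each summand is normal or constant. Hence every $\xi_i$ with $i\notin J$ is normal. □

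**Proof of Proposition 3.** Given the counts and $\zeta\neq0$, the vector $\boldsymbol\rho$ is Dirichlet with parameters $a+X_i$. Since $\sum_i\gamma_i=0$, the corresponding mean of $\zeta$ is

$$\sqrt N\sum_i\gamma_i\frac{a+X_i}{A+N}=\frac{N}{N+A}\,Z .$$

Writing $\pi^*=P(\zeta\neq0|Z,N)$, we obtain

$$Z-E(\zeta|Z,N)=(1-\pi^*)Z+\pi^*\frac{A}{N+A}\,Z .$$

The last term is at most $A\|\boldsymbol\gamma\|_\infty/\sqrt N$ in absolute value, because $|Z|\le\|\boldsymbol\gamma\|_\infty\sqrt N$.

It remains to show that $(1-\pi^*)\,t\le1$, where $t=|Z|/\theta_{\rm BF}$. This is clear for $t\le1$. By (3) and (4), the posterior odds are $\pi^*/(1-\pi^*)=e^{L(t^2-1)}$. For $t>1$ and $L\ge1/2$, it follows that

$$\frac1{1-\pi^*}\ge e^{L(t^2-1)}\ge e^{t-1}\ge t .$$

This proves (5). The final assertion follows because $L\to\infty$ and $\theta_{\rm BF}\to\infty$ as $N\to\infty$. □
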